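\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\lam}{\lambda}
\newcommand{\bl}{\bar\lambda}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
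\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\operatorname{Var}}

\title[Sharp mixing bounds on bipartite, regular graphs]{Sharp mixing bounds for the antiferromagnetic Ising model on bipartite, regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Glauber dynamics for the antiferromagnetic Ising model with bounded fugacity $\lam$ on $n$-vertex, $d$-regular, bipartite graphs of codegree at most $\Delta\le d/\log d$. For $\alpha=\lam(1-e^{-\beta})\ge C\log d/d$, we show that an isoperimetric width of the graph determines the logarithm of the mixing time, up to a constant factor and an additive error $O(\Delta n/d^2)$. On graphs with vertex expansion $\delta$, the mixing time is therefore $\exp(\Omega(\lam\alpha\delta n))$ once $\lam\alpha\delta\ge C\Delta/d^2$. Both this threshold and this exponent are optimal up to constants. This strengthens a theorem of Geisler, Kang, Sarantis and Wdowinski and answers one of their questions. We also extend their FPTAS to within a logarithmic factor of the same threshold.
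\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

Let $G=(V,E)$ be a graph, and let $\lam>0$ and $\beta\in(0,\infty]$. In its lattice gas form, the \emph{antiferromagnetic Ising model} is the distribution $\mu$ on subsets of $V$ given by
\[
\mu(S)=\frac{\tilde\om(S)}{Z},\qquad \tilde\om(S)=\lam^{|S|}e^{-\beta|E(S)|},\qquad Z=\sum_{S\subseteq V}\tilde\om(S).
\]
Here $E(S)$ is the set of edges inside $S$. For $\beta=\infty$ only independent sets have positive weight, and $\mu$ is the \emph{hard-core model}. Throughout we write
\[
\alpha=\lam(1-e^{-\beta}).
\]
One step of the \emph{Glauber dynamics} picks a uniform vertex and resamples its state from $\mu$, conditioned on all other vertices. We denote the mixing time of this chain by $\tmix(G)$.

On a $d$-regular graph the chain mixes rapidly when $\alpha d$ is small. On a bipartite expander with $\alpha d$ large, one expects a typical set to lie mostly in one side, and a change of side to take exponential time. For the hard-core model, Galvin and Tetali \cite{GT} proved such a result with graph containers, and Jenssen, Malekshahian and Park \cite{JMP} lowered the required fugacity to $\tilde\Omega(d^{-1/2})$.

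Geisler, Kang, Sarantis and Wdowinski \cite{GKSW} treated all temperatures. Their class $\cH(n,d,\Delta,\kappa)$, with $\Delta$ and $0\le\kappa<2$ fixed, consists of the $d$-regular bipartite graphs with $n=\Omega(d^6\log d)$ vertices, codegree at most $\Delta$ and vertex expansion $\Omega(d^{-\kappa})$. For these graphs and bounded $\lam$, their Theorem 1.3 states that
\begin{equation}\label{eq:old}
\alpha\ge\frac{C\log^{3/2}d}{d^{\min\{1/2,\,1-\kappa/2\}}}
\quad\Longrightarrow\quad
\log\tmix(G)=\Omega\left(\frac{\lam\alpha^2\,n}{d^\kappa\log d\,\log^2\max\{e,1/\lam\}}\right).
\end{equation}
They ask whether $\alpha=\tilde\Omega(1/d)$ already forces exponentially slow mixing on this class \cite[Question 5.1]{GKSW}.

The closest later work is by Hadas and Peled \cite{HP}. They use entropy to prove long-range order for the hard-core model under local and global expansion hypotheses, and they give examples showing that their threshold is sharp in terms of those hypotheses. On the hypercube they reach $\lam\ge C\log d/d$. Their bound on the weight of sets with $\Omega(\lam n)$ vertices in each side has an exponent of order $\lam^2h(G)n/d$, where $h(G)$ is the Cheeger constant. On $\mathbb Z^d$, Keevash \cite{Kee} has since found the asymptotics of the critical fugacity.

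We ask for the true order of $\log\tmix(G)$ on each individual graph. Upper bounds on mixing times are known in terms of cutwidth \cite{BKMP} and bipartite pathwidth \cite{DGM}. For a fixed bipartite graph with fugacities tending to infinity, den Hollander, Nardi and Taati \cite{HNT} related the crossover time to an isoperimetric problem. We obtain matching upper and lower bounds at bounded, and possibly vanishing, fugacity.

\subsubsection{Approximation Algorithms}
Polymer models yield efficient algorithms for the hard-core model on bipartite expanders even where the Glauber dynamics is slow \cite{JKP,JMP,JPP}. For the Ising model, \cite[Theorem 1.4]{GKSW} gives an FPTAS and a sampler in the range \eqref{eq:old}, with running time $(n/\epsilon)^{O(d^6\log d)}$. That result also requires sets of size at most $d^3\log n$ to expand by a factor $\sqrt d$. More recent algorithms cover the hard-core model on spectral expanders \cite{NP} and the Ising model on random regular bipartite graphs \cite{LY}. The expansion we assume is much weaker than in either of these settings.

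\subsection{Main results}

\begin{definition}
For $1\le\Delta\le d/\log d$, let $\cB(n,d,\Delta)$ be the class of $d$-regular bipartite graphs on $n$ vertices, with sides $\cE$ and $\cO$, such that
\begin{itemize}
\item[(1)] any two distinct vertices have at most $\Delta$ common neighbors, and
\item[(2)] $n\ge d^6$.
\end{itemize}
For $0<\delta\le1$, let $\cB(n,d,\Delta,\delta)$ be the subclass in which moreover
\begin{itemize}
\item[(3)] $|N(X)|\ge(1+\delta)|X|$ for every subset $X$ of one side with $|X|\le 3n/8$.
\end{itemize}
\end{definition}

For large $d$ we have $\cH(n,d,\Delta,\kappa)\subseteq\cB(n,d,\Delta,\delta)$ with $\delta=\Omega(d^{-\kappa})$. The mixing time is governed by the following parameter.

\begin{definition}
The \emph{$\alpha$-boundary} of $X\subseteq\cE$ and the \emph{$\alpha$-width} of $G$ are
\[
\partial_\alpha(X)=\sum_{v\in\cO}\min\{1,\alpha|N(v)\cap X|\}-|X|,
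\qquad
W_\alpha(G)=\min_{u_1,\dots,u_{n/2}}\ \max_{0\le i\le n/2}\ \partial_\alpha(\{u_1,\dots,u_i\}),
\]
where the minimum is over all orderings of $\cE$.
\end{definition}

For $\alpha\ge1$ the boundary is $|N(X)|-|X|$, while for small $\alpha$ it behaves more like an edge boundary. Fix $\lam_0>0$. In the statements below, $d_0,C_0,C_1,C,c$ are suitable positive constants depending only on $\lam_0$, and we assume that
\begin{equation}\label{eq:cond}
d\ge d_0,\qquad \lam\le\lam_0,\qquad \alpha\ge\frac{C_0\log d}{d}.
\end{equation}
Our first result needs no expansion hypothesis.

\begin{theorem}\label{thm:width}
Under \eqref{eq:cond}, every $G\in\cB(n,d,\Delta)$ satisfies
\[
c\lam W_\alpha(G)-\frac{C\Delta n}{d^2}\ \le\ \log\tmix(G)\ \le\ \lam W_\alpha(G)+\frac{C\Delta n}{d^2}.
\]
\end{theorem}

On expanders it gives the following strengthening of \eqref{eq:old}.

\begin{theorem}\label{thm:slow}
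Assume \eqref{eq:cond} and $\lam\alpha\delta\ge C_1\Delta/d^2$. Then every $G\in\cB(n,d,\Delta,\delta)$ satisfies
\[
\log\tmix(G)=\Theta(\lam W_\alpha(G))\qquad\text{and}\qquad \tmix(G)\ge\exp(c\lam\alpha\delta n).
\]
\end{theorem}

On $\cH(n,d,\Delta,\kappa)$ the hypotheses read $\alpha\ge C_0\log d/d$ and $\lam\alpha=\Omega(d^{\kappa-2})$, with a large enough constant. This range contains that of \eqref{eq:old}, and the exponent is larger by a factor $\Omega(\alpha^{-1}\log d)$. Neither the second hypothesis nor the exponent can be improved by more than a constant factor.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $\delta_0>0$ with the following property. Let $d\ge d_0$, $1\le\Delta\le d/\log d$ and $\Delta/d^2\le\delta\le\delta_0$. For arbitrarily large $n$ there is a graph $G\in\cB(n,d,\Delta,\delta)$ such that, for all $\lam,\beta$ satisfying \eqref{eq:cond},
\[
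\tmix(G)\le
\begin{cases}
n^4&\text{if }\lam\alpha\delta\le c\Delta/d^2,\\
\exp(C\lam\alpha\delta n)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Thus the answer to \cite[Question 5.1]{GKSW} is yes for $\kappa=0$ and no for every $0<\kappa<2$. For such $\kappa$ and fixed $\beta\in(0,\infty]$, slow mixing on the whole class sets in at $\lam=\Theta(d^{\kappa/2-1})$. The graphs in Theorem \ref{thm:sharp} have $h(G)=O(\delta)$, so on them our exponent exceeds the one quoted from \cite{HP} by a factor $\Omega(d)$.

The same method improves \cite[Theorem 1.4]{GKSW}. It enlarges the range, lowers the running time, and removes the extra hypothesis on small sets.

\begin{theorem}\label{thm:fptas}
Assume \eqref{eq:cond} and $\lam\alpha\delta\ge C_1\Delta\log d/d^2$. Given $G\in\cB(n,d,\Delta,\delta)$ and $0<\epsilon<1$, one can approximate $Z$ deterministically within a factor $1\pm\epsilon$, and sample from $\mu$ within total variation distance $\epsilon$, in time $(n/\epsilon)^{O(d^3)}$.
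\end{theorem}

Finally, computing the width of the hypercube $Q^d$ reveals a change of behavior at $\alpha=d^{-1/2}$.

\begin{corollary}\label{cor:cube}
Under \eqref{eq:cond}, we have $\log\tmix(Q^d)=\Theta\bigl(\lam\min\{\alpha,d^{-1/2}\}\,2^d\bigr)$.
\end{corollary}

Our lower bound follows the entropy method of Kahn \cite{Kahn}. From Hadas and Peled \cite{HP} we borrow the idea of \emph{sparse exposure}, in which the local phase is revealed at a few random vertices. In particular, \eqref{eq:first} below is a localized, positive temperature relative of their Proposition 4.2. To reach the correct order, we add a second entropy estimate, based on a maximum flow, which also detects interfaces that meet each neighborhood in only a few edges.

\subsection{Structure of the paper}
Section \ref{sec:prelim} collects notation and standard tools. In Section \ref{sec:mixing} we deduce Theorems \ref{thm:width} and \ref{thm:slow} from two lemmas, which we then prove. Theorem \ref{thm:fptas} is proven in Section \ref{sec:sampling} and Theorem \ref{thm:sharp} in Section \ref{sec:example}. Section \ref{sec:discussion} lists open problems, and Appendix \ref{sec:cube} treats the hypercube.

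\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic facts}
From now on $G\in\cB(n,d,\Delta)$ and \eqref{eq:cond} holds. The constants $c,C$ may change from line to line. They never depend on $C_0,C_1,d_0$, which are chosen large in terms of them. We write $d_X(v)=|N(v)\cap X|$, and $e(X,Y)$ for the number of edges between $X$ and $Y$. Put
\[
m=\frac n2,\quad \rho=\frac{\Delta}{d^2},\quad q=e^{-\beta},\quad p=1-q,\quad \bl=\frac{\lam}{1+\lam},\quad L=\log(1+\lam),\quad W=W_\alpha(G),
\]
with the convention $0^0=1$. Note that $c\lam\le\bl\le L\le\lam$ and $\max\{d,\log n\}\le\rho m$.

Given $S\cap\cE=A$, the vertices $v\in\cO$ are occupied independently, with probabilities $\lam q^{d_A(v)}/(1+\lam q^{d_A(v)})\le\bl$. Summing over their states gives
\begin{equation}\label{eq:omega}
\sum_{S:\,S\cap\cE=A}\tilde\om(S)=(1+\lam)^m\om(A),\qquad
\om(A)=\lam^{|A|}\prod_{v\in\cO}\gamma(d_A(v)),\qquad \gamma(k)=\frac{1+\lam q^k}{1+\lam}.
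\end{equation}
In particular $Z\ge(1+\lam)^m$.

Let $H$ denote Shannon entropy. Besides the Chernoff and Harris inequalities, we use the following three.
\begin{itemize}
\item \emph{Gibbs.} If $\bB$ takes values in a finite set, then $H(\bB)+\E\psi(\bB)\le\log\sum_Be^{\psi(B)}$, with equality when the law of $\bB$ is proportional to $e^\psi$.
\item \emph{Shearer} \cite{CGFS}. A random set $\bA\subseteq\cE$ satisfies $H(\bA)\le\frac1d\sum_{v\in\cO}H(\bA\cap N(v))$.
\item \emph{Finner} \cite{Fin}. If $f_j\ge0$ are functions of independent variables, and each variable enters at most $D$ of them, then $\E\prod_jf_j\le\prod_j(\E f_j^D)^{1/D}$.
\end{itemize}

The definition of the boundary gives at once
\begin{equation}\label{eq:dual}
\partial_\alpha(X)=\min_{Y\subseteq\cO}\bigl(|Y|-|X|+\alpha\, e(X,\cO\setminus Y)\bigr).
\end{equation}

\begin{lemma}\label{lem:boundary}
The $\alpha$-boundary has the following properties.
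\begin{itemize}
\item[(a)] If $X'\subseteq X\subseteq\cE$, then $\partial_\alpha(X')\le\partial_\alpha(X)+|X\setminus X'|$.
\item[(b)] If $\emptyset=X_0,X_1,\dots,X_r=\cE$ and $|X_{i+1}\setminus X_i|\le1$ for all $i$, then $\max_i\partial_\alpha(X_i)\ge W$.
\item[(c)] If $G\in\cB(n,d,\Delta,\delta)$, then $\partial_\alpha(X)\ge c\alpha\delta\min\{|X|,m-|X|\}$ for all $X\subseteq\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b) we use the uncrossing argument of Bienstock and Seymour \cite{BS}. The function $\partial_\alpha$ is submodular, because $k\mapsto\min\{1,\alpha k\}$ is concave. Among the sequences as in (b) with the same length and no larger maximum, choose one minimizing $\sum_i\partial_\alpha(X_i)$ and then $\sum_i|X_i|$. Suppose that $X_i\not\subseteq X_{i+1}$. If $\partial_\alpha(X_i\cup X_{i+1})<\partial_\alpha(X_{i+1})$, replace $X_{i+1}$ by the union. Otherwise $\partial_\alpha(X_i\cap X_{i+1})\le\partial_\alpha(X_i)$, and we replace $X_i$ by the intersection. Either change gives an admissible sequence and contradicts minimality. So the sequence is increasing, and it defines an ordering of $\cE$.

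For (c), since $\alpha\ge2/d$, we have $\min\{1,\alpha k\}-k/d\ge\min\{1,\alpha/2\}(1-k/d)$ for $1\le k\le d$. Summing with $k=d_X(v)$ over $v\in N(X)$ gives $\partial_\alpha(X)\ge c\alpha(|N(X)|-|X|)$. This settles the case $|X|\le m/2$. Otherwise $Y=\cO\setminus N(X)$ has size less than $m/2$, so $(1+\delta)|Y|\le|N(Y)|\le m-|X|$. Hence $|N(X)|-|X|=m-|X|-|Y|\ge\frac\delta2(m-|X|)$.
\end{proof}

\subsection{Markov chains and mixing times}
Let $P$ be the transition matrix of the Glauber dynamics on the support of $\mu$. It is reversible with nonnegative eigenvalues, and we write $1-\gap$ for the second largest. Mixing times refer to total variation distance $1/4$. With $Q(\cS,\cS^c)=\sum_{S\in\cS,\,S'\notin\cS}\mu(S)P(S,S')$, the conductance bound \cite[Theorem 7.4]{LP} reads
\begin{equation}\label{eq:conductance}
\tmix(G)\ge\frac{\min\{\mu(\cS),\mu(\cS^c)\}}{4\,Q(\cS,\cS^c)}.
\end{equation}

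Write $S\preceq S'$ if $S\cap\cE\subseteq S'\cap\cE$ and $S\cap\cO\supseteq S'\cap\cO$. The largest state is $\cE$ and the smallest is $\cO$. In the \emph{monotone coupling}, all copies of the chain update the same vertex, and occupy it when a common uniform variable falls below its conditional occupation probability. This coupling preserves $\preceq$. The next lemma is standard; its first assertion goes back to Nacu \cite{Nacu}.

\begin{lemma}\label{lem:monotone}
If $\gap<1$, then the eigenvalue $1-\gap$ has an increasing eigenfunction. Moreover, $\tmix(G)\le Cn^2/\gap$.
\end{lemma}

\begin{proof}
Increasing functions span all functions, so some increasing $g$ of mean zero has a nonzero projection to this eigenspace. The projection is the limit of the increasing functions $(1-\gap)^{-t}P^tg$.

In the monotone coupling, all chains have met once those started from $\cE$ and $\cO$ have. A union bound over the vertices shows that this fails at time $t$ with probability at most
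\[
n\|P^t(\cE,\cdot)-P^t(\cO,\cdot)\|_{TV}\le n(1-\gap)^t\mu(\cE)^{-1/2}.
\]
Here we used the usual $L^2$ bound, and $\mu(\cE)=\mu(\cO)\ge\lam^m(1+\lam)^{-n}\ge e^{-Cn^2}$.
\end{proof}

\subsection{Polymer models and the cluster expansion}
Consider a host graph with at most $n$ vertices and maximum degree at most $D$, where $D\ge2$. A polymer model is a family of connected vertex sets $A$, called \emph{polymers}, with weights $\om(A)\ge0$. Two polymers are \emph{compatible} if their union is disconnected. The weight of a set of pairwise compatible polymers is the product of their weights, and $\Xi$ is the total weight of all such sets. We use the following form of the algorithms of \cite{HPR,JKP}.

\begin{lemma}\label{lem:algorithm}
Suppose that polymers can be recognized and weighted in polynomial time, and that $\sum_{A\ni u}\om(A)e^{2|A|/D}\le\frac1{D(D+1)}$ for every vertex $u$. Then in time $(n/\epsilon)^{O(D\log D)}$ one can approximate $\Xi$ deterministically within a factor $1\pm\epsilon$, and sample a compatible set in proportion to its weight with total variation error $\epsilon$.
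\end{lemma}

Indeed, the hypothesis gives the Koteck\'y--Preiss condition \cite{KP} with both auxiliary functions equal to $|A|/D$, for the model and for each of its subfamilies. Truncating the cluster expansion of $\log\Xi$ at size $k$ therefore causes an error of at most $ne^{-k/D}$. The truncation can be computed in time $n^{O(1)}D^{O(k)}$, and sampling reduces to such computations for subfamilies \cite{HPR}. One takes $k=O(D\log(n/\epsilon))$.

\section{The mixing time of the Glauber dynamics}\label{sec:mixing}

\subsection{Costly sets as bottlenecks}
We attach to each $A\subseteq\cE$ a cost that measures the interface between the two phases. For $F\subseteq\cO$ and $u\in\cE$, put $z_u=d_F(u)/d$. Define
\begin{gather*}
F^\circ=\{u\in\cE:z_u>1/2\},\qquad R(F)=\sum_{u\in\cE}z_u(1-z_u),\\
J(F)=\min_{X\subseteq\cE,\;Y\subseteq\cO}\bigl(|F^\circ\setminus X|+|Y\setminus F|+\alpha\,e(X,\cO\setminus Y)\bigr).
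\end{gather*}
The minimum is attained with $X\subseteq F^\circ$ and $Y\supseteq F$. For all $F,F'\subseteq\cO$ we have
\begin{equation}\label{eq:interior}
\sum_u|z_u-\mathbf 1_{F^\circ}(u)|\le2R(F),\qquad
\bigl||F^\circ|-|F|\bigr|\le2R(F),\qquad
|F^\circ\triangle F'^\circ|\le4R(F)+2|F\triangle F'|.
\end{equation}
The first inequality holds termwise, and it implies the second because $\sum_uz_u=|F|$. For the third, put $z'_u=d_{F'}(u)/d$. Each $u\in F^\circ\triangle F'^\circ$ satisfies $|z_u-\mathbf 1_{F^\circ}(u)|+|z_u-z_u'|\ge1/2$, and $\sum_u|z_u-z'_u|\le|F\triangle F'|$.

Let $k_*=\bl d/2$ and $t(k)=\min\{pk,1\}$. For $A\subseteq\cE$, set
\[
F(A)=\{v\in\cO:d_A(v)\ge k_*\},\qquad T(A)=\sum_{v\in\cO\setminus F(A)}t(d_A(v)).
\]
The \emph{cost} of $A$ is
\[
K(A)=R(F(A))+J(F(A))+T(A).
\]
Writing $F=F(A)$, fix a minimizer $X(A)\subseteq F^\circ$, $Y\supseteq F$ in the definition of $J(F)$. By \eqref{eq:dual} and \eqref{eq:interior},
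\begin{equation}\label{eq:core}
|F^\circ\setminus X(A)|\le J(F),\qquad \partial_\alpha(X(A))\le|F|-|F^\circ|+J(F)\le2K(A).
\end{equation}

Theorem \ref{thm:width} rests on two lemmas. The first is stated in a local form for use in Section \ref{sec:sampling}.

\begin{lemma}\label{lem:key}
There is $c_0=c_0(\lam_0)>0$ such that, for all $\Lambda\subseteq\cO$ and $1\le b\le|\Lambda|\le d^8b$,
\[
\sum_{\substack{A\subseteq\cE\\ N(A)\subseteq\Lambda,\ |N(A)|\le b}}\om(A)\,e^{c_0\lam K(A)}\le\exp\left(C\rho b\log\frac{e|\Lambda|}{b}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
We have $\log(1/\gap)\le\lam W+C\rho m$.
\end{lemma}

These are proven in Sections \ref{sec:key} and \ref{sec:gap}. With $\Lambda=\cO$ and $b=m$, Lemma \ref{lem:key} and \eqref{eq:omega} give
\begin{equation}\label{eq:global}
Z\le(1+\lam)^me^{C\rho m},\qquad
\mu\bigl(K(S\cap\cE)\ge w\bigr)\le\frac{(1+\lam)^m}{Z}\,e^{C\rho m-c_0\lam w}.
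\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The upper bound follows from Lemmas \ref{lem:monotone} and \ref{lem:gap}. For the lower bound put $w=(W-2d)/6$. As $d\le\rho m$, we may assume that $w>0$. Call $A\subseteq\cE$ \emph{reachable} if it can be obtained from $\emptyset$ by adding and deleting single vertices, with every set on the way, including $A$, of cost less than $w$. Note that $K(\emptyset)=0$ and $X(\emptyset)=\emptyset$.

We claim that no $A$ with $F(A)=\cO$ is reachable. Let $A,A'$ differ in one vertex and have cost less than $w$. Then $|F(A)\triangle F(A')|\le d$, so \eqref{eq:interior} and \eqref{eq:core} give
\[
|X(A')\setminus X(A)|\le4R(F(A))+2d+J(F(A))<4w+2d.
\]
Pass from $X(A)$ to $X(A)\cap X(A')$, and then add the remaining vertices of $X(A')$ one at a time. By Lemma \ref{lem:boundary}(a) and \eqref{eq:core}, all these sets have boundary less than $6w+2d=W$. If $F(A)=\cO$, then $J(F(A))=0$ and $X(A)=\cE$. Were such a set reachable, concatenating the sequences above would contradict Lemma \ref{lem:boundary}(b). This proves the claim.

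Let $\cS$ be the set of states $S$ with $S\cap\cE$ reachable. Then $\mu(\cS)\ge(1+\lam)^m/Z$. By the Chernoff and Harris inequalities, a $\bl$-random subset $A$ of $\cE$ has $F(A)=\cO$ with probability at least $(1-e^{-\bl d/8})^m\ge e^{-\rho m}$. The claim therefore gives $\mu(\cS^c)\ge e^{-\rho m}(1+\lam)^m/Z$. Every transition out of $\cS$ ends in a state with $K(S\cap\cE)\ge w$, so $Q(\cS,\cS^c)\le\mu(K(S\cap\cE)\ge w)$. Now \eqref{eq:conductance} and \eqref{eq:global} yield $\tmix(G)\ge\frac14e^{c_0\lam w-C\rho m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Lemma \ref{lem:boundary}(c), applied to sets of size $\lfloor m/2\rfloor$, gives $W\ge c\alpha\delta n$. For large $C_1$, the error terms in Theorem \ref{thm:width} are then at most half of the main terms.
\end{proof}

\subsection{The weight of costly sets -- proof of Lemma \ref{lem:key}}\label{sec:key}

We need three auxiliary statements. The first concerns a single neighborhood.

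\begin{lemma}\label{lem:star}
There is $c_1=c_1(\lam_0)\in(0,1)$ such that
\begin{itemize}
\item[(a)] $\sum_{0\le k<k_*}\binom dk\lam^k\gamma(k)^de^{c_1\lam d\,t(k)}\le1+d^{-20}$, and
\item[(b)] $d\log\gamma(k)\le d^{-20}-dL$ for all $k\ge k_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=\log(32(1+\lam_0))$ and $c_1=1/(32a(1+\lam_0))$. The term $k=0$ in (a) equals $1$. For $1\le k\le a/p$ we have $1-q^k\ge1-e^{-pk}\ge pk/(2a)$. Since $\gamma(k)=1-\bl(1-q^k)$, this gives $\gamma(k)^d\le e^{-16c_1\alpha dk}$. The $k$th term is thus at most $(\lam_0de^{-15c_1\alpha d})^k\le d^{-30k}$.

For $a/p<k<k_*$ we have $q^k\le e^{-a}$, so $\gamma(k)^de^{c_1\lam d}\le(1+\lam)^{-d}e^{\bl d/16}$. These terms sum to at most
\[
e^{\bl d/16}\,\Pr\bigl(\mathrm{Bin}(d,\bl)<\bl d/2\bigr)\le e^{-\bl d/16}\le d^{-30}.
\]
This proves (a). Part (b) follows from $q^{k_*}\le e^{-\alpha d/(2+2\lam)}\le d^{-30}$.
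\end{proof}

The second says that filling $F^\circ$ at random has a price proportional to $J(F)$.

\begin{lemma}\label{lem:flow}
For every $F\subseteq\cO$,
\[
\sum_{B\subseteq F^\circ}\lam^{|B|}\exp\Bigl(-\lam\sum_{v\in\cO\setminus F}t(d_B(v))\Bigr)\le\exp\bigl(L|F^\circ|-c\lam J(F)\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=\lceil1/\alpha\rceil$. Take a largest set $M$ of edges between $F^\circ$ and $\cO\setminus F$ with maximum degree at most $D$. By the max-flow min-cut theorem,
\[
|M|=\min_{X\subseteq F^\circ,\;Y\supseteq F}\bigl(D|F^\circ\setminus X|+D|Y\setminus F|+e(X,\cO\setminus Y)\bigr)\ge J(F)/\alpha.
\]
Let $\bB$ be a $\bl$-random subset of $F^\circ$. For $v\in\cO\setminus F$, let $k_v$ count the edges of $M$ from $v$ to $\bB$. This is a binomial variable with mean $x_v\le\lam D$, and $\sum_vx_v=\bl|M|$. We have $\lam D\,t(k)\ge\min\{k,\lam D\}$ and $\lam D\ge1$. Hence
\[
\E e^{-\lam D\,t(k_v)}\le
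\begin{cases}
1-\frac12(1-e^{-x_v})&\text{if }x_v\le4,\\
e^{-x_v/2}+e^{-x_v}&\text{if }x_v>4,
\end{cases}
\]
and both bounds are at most $e^{-x_v/10}$. Finner's inequality now gives
\[
\E e^{-\lam\sum_vt(k_v)}\le e^{-\bl|M|/(10D)}\le e^{-c\lam J(F)},
\]
because $\alpha D\le1+\lam_0$. Since $d_{\bB}(v)\ge k_v$, the lemma follows on multiplying by $(1+\lam)^{|F^\circ|}$.
\end{proof}

For the rest of this subsection, $\bA\subseteq\cE$ is an arbitrary random set with $N(\bA)\subseteq\Lambda$ and $|N(\bA)|\le b$. We write $F,R,J,T$ for the random variables $F(\bA),R(F),J(F),T(\bA)$, and $z_u$ refers to this $F$. Let $\phi_v$ be the indicator of $v\in F$, and put
\[
\Phi=H(\bA)+\E\log\om(\bA),\qquad \xi=\rho b\log(e|\Lambda|/b).
\]
Let $I_s$ be an $s$-random subset of $\cO$, independent of $\bA$. We expose $\bD=(I,F\cap I)$, where $I=I_{100/d}$. The third statement is that this costs little entropy and almost determines $F$.

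\begin{lemma}\label{lem:exposure}
We have
\[
\Gamma:=H(F\cap I\mid I)+\frac1d\sum_{v\in\Lambda}H(\phi_v\mid\bD)\le C\xi+\frac{C\log d}{d}\,\E R.
\]
Moreover, some set $\hat F\subseteq\cO$ determined by $\bD$ satisfies $\E|F\triangle\hat F|\le\xi+6\,\E R$.
\end{lemma}

\begin{proof}
For $v,w\in\cO$ let $\pi(v,w)=|N(v)\cap N(w)|/d^2$. This matrix is symmetric and stochastic. Its diagonal entries equal $1/d$, and the others are at most $\rho$. With $y_v=\sum_{w\in F}\pi(v,w)$, counting paths of length two gives
\begin{equation}\label{eq:rough}
\sum_{v\in F}(1-y_v)=\sum_{v\in\cO\setminus F}y_v=R.
\end{equation}
Let $\hat F_s$ be the set of $v\in\cO$ for which $\sum_{w\in(F\cap I_s)\setminus\{v\}}\pi(v,w)\ge s/2$, and condition on $\bA$. By Markov's inequality, a vertex $v\notin F$ lies in $\hat F_s$ with probability at most $2y_v$. At most $4R$ vertices of $F$ have $y_v<3/4$. For any other $v\in F$, the sum defining $\hat F_s$ has mean at least $2s/3$ and independent terms in $[0,\rho]$. By the Chernoff bound, $v\notin\hat F_s$ then has probability at most $\eta=e^{-s/(48\rho)}$. Altogether,
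\begin{equation}\label{eq:predict}
\E|F\triangle\hat F_s|\le b\eta+6\,\E R.
\end{equation}
For $s=100/d$, the assumption $\Delta\le d/\log d$ gives $\eta\le d^{-2}\le\rho$. So we may take $\hat F=\hat F_{100/d}$.

The function $g(s)=H(F\cap I_s\mid I_s)$ is a polynomial with $g(0)=0$. Differentiating it and using the chain rule for entropy, we get
\[
g'(s)=\sum_{v\in\Lambda}H\bigl(\phi_v\mid I_s,\,(F\cap I_s)\setminus\{v\}\bigr),
\]
which is nonincreasing in $s$. The conditioning in the $v$th term determines whether $v\in\hat F_s$. So this term is at most the binary entropy of $\epsilon_v=\Pr(v\in F\triangle\hat F_s)$, which is at most $\epsilon_v\log(1/\theta)+\theta$ for every $\theta\in(0,1]$. Choose $\theta=\frac b{|\Lambda|}\max\{\eta,d^{-2}\}$, so that $\theta\ge d^{-10}$. Then \eqref{eq:predict} gives
\[
g'(s)\le b\,e^{-s/(48\rho)}\left(\log\frac{e|\Lambda|}b+\frac s{48\rho}\right)+60\log d\cdot\E R+\rho b.
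\]
Integration yields $g(100/d)\le C\xi+C\frac{\log d}d\E R$. Finally, $\frac1d\sum_vH(\phi_v\mid\bD)\le\frac1dg'(100/d)\le g(100/d)$ by concavity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We bound $\Phi$ in two ways. Both start from $H(\bA)=H(F\cap I\mid I)+H(\bA\mid\bD)$. Both also use that, by Shearer's inequality, every random set $\bA'\subseteq\bA$ satisfies
\begin{equation}\label{eq:shearer}
H(\bA'\mid\bD)\le\frac1d\sum_{v\in\Lambda}\Bigl(H(\phi_v\mid\bD)+H(\bA'\cap N(v)\mid\bD,\phi_v)\Bigr).
\end{equation}
Note that $|\Lambda|d^{-21}\le\xi$.

\smallskip\noindent\emph{Step 1: the terms $R$ and $T$.}
The set $U=N(I\setminus F)$ is determined by $\bD$. Given $\bA$, a vertex $u\in\cE$ lies in $U$ with probability $1-(1-100/d)^{d(1-z_u)}$, which is between $(1-z_u)/2$ and $100(1-z_u)$. Also $k/d\le\lam t(k)$ for $k<k_*$. Therefore
\begin{equation}\label{eq:U}
\E\sum_{u\in U}z_u\ge\frac12\E R,\qquad
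\E|\bA\cap U|\le\frac{100}d\,\E\sum_{v\in\cO\setminus F}d_{\bA}(v)\le100\lam\,\E T.
\end{equation}
Let $c_2=c_1/200$. For $B\subseteq N(v)$ with $|B|=k$, put
\[
\psi_v(B)=k\log\lam+d\log\gamma(k)-c_2|B\cap U|+c_1\lam d\,t(k)\mathbf 1_{k<k_*}.
\]
Then
\[
\frac1d\sum_{v\in\Lambda}\psi_v(\bA\cap N(v))=\log\om(\bA)-c_2|\bA\cap U|+c_1\lam T.
\]
By Lemma \ref{lem:star}, we have $\log\sum_{|B|<k_*}e^{\psi_v(B)}\le d^{-20}$ and
\[
\log\sum_{|B|\ge k_*}e^{\psi_v(B)}\le d^{-20}+d_U(v)\log\frac{1+\lam e^{-c_2}}{1+\lam}\le d^{-20}-\frac{c_2\bl}2d_U(v).
\]
Use \eqref{eq:shearer} with $\bA'=\bA$, and apply Gibbs' inequality in each $N(v)$ conditionally on $(\bD,\phi_v)$. As $\sum_{v\in F}d_U(v)=d\sum_{u\in U}z_u$, we obtain
\[
\Phi-c_2\E|\bA\cap U|+c_1\lam\E T\le\Gamma+\xi-\frac{c_2\bl}2\,\E\sum_{u\in U}z_u.
\]
Now insert \eqref{eq:U} and Lemma \ref{lem:exposure}. Since $\lam\ge C_0\log d/d$, the term $\frac{C\log d}d\E R$ is absorbed, and
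\begin{equation}\label{eq:first}
\Phi\le C\xi-c\lam\,\E(R+T).
\end{equation}

\smallskip\noindent\emph{Step 2: the term $J$.}
Split $\bA$ into $\bA_1=\bA\cap\hat F^\circ$ and $\bA_2=\bA\setminus\hat F^\circ$. We have $\sum_{v\in\cO\setminus\hat F}t(d_{\bA_1}(v))\le T+|F\setminus\hat F|$. So Gibbs' inequality given $\bD$, together with Lemma \ref{lem:flow} for $\hat F$, shows that
\begin{equation}\label{eq:inside}
H(\bA_1\mid\bD)+\E|\bA_1|\log\lam\le\E\bigl[L|\hat F^\circ|-c\lam J(\hat F)+\lam T+\lam|F\setminus\hat F|\bigr].
\end{equation}

For $\bA_2$, fix $v\in\Lambda$ and condition on $(\bD,\phi_v)$. With $\bB=\bA_2\cap N(v)$, consider
\[
H(\bB)+\E\bigl[|\bB|\log\lam+d\log\gamma(d_{\bA}(v))\bigr].
\]
If $\phi_v=0$, then $|\bB|<k_*$ and $\gamma(d_{\bA}(v))\le\gamma(|\bB|)$, so this quantity is at most $d^{-20}$ by Lemma \ref{lem:star}(a). If $\phi_v=1$, it is at most $d^{-20}-Ld_{\hat F^\circ}(v)$, by Lemma \ref{lem:star}(b) and $\bB\subseteq N(v)\setminus\hat F^\circ$. Thus \eqref{eq:shearer} gives
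\[
H(\bA_2\mid\bD)+\E\Bigl[|\bA_2|\log\lam+\sum_{v\in\cO}\log\gamma(d_{\bA}(v))\Bigr]
\le\frac1d\sum_{v\in\Lambda}H(\phi_v\mid\bD)+\xi-L\,\E\sum_{u\in\hat F^\circ}z_u.
\]
Adding \eqref{eq:inside} and using subadditivity of entropy, we get
\[
\Phi\le\Gamma+\xi+\lam\,\E\Bigl[\sum_{u\in\hat F^\circ}(1-z_u)+T+|F\setminus\hat F|-cJ(\hat F)\Bigr].
\]
By \eqref{eq:interior}, the inner sum is at most $2R+|F^\circ\triangle\hat F^\circ|$. The definition of $J$ gives $J(\hat F)\ge J-|F^\circ\triangle\hat F^\circ|-|F\triangle\hat F|$. By \eqref{eq:interior} and Lemma \ref{lem:exposure}, both symmetric differences have expected size at most $C(\xi+\E R)$. Hence
\begin{equation}\label{eq:second}
\Phi\le C\xi+C\lam\,\E(R+T)-c\lam\,\E J.
\end{equation}

Average \eqref{eq:first} and \eqref{eq:second}, with a small constant weight on the latter. This gives $\Phi+c_0\lam\E K(\bA)\le C\xi$ for some $c_0>0$. Finally, let the law of $\bA$ be proportional to $\om(A)e^{c_0\lam K(A)}$ on the sets in the statement. The left side is then the logarithm of the sum to be bounded.
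\end{proof}

\subsection{A path between the phases -- proof of Lemma \ref{lem:gap}}\label{sec:gap}

Let $t_0=\lceil n\log(10n)\rceil$. We may assume that $\gap\le1/(10t_0)$. Let $f$ be the increasing eigenfunction from Lemma \ref{lem:monotone}, scaled so that $f(\cE)-f(\cO)=1$. Its values lie in an interval of length $1$, so
\begin{equation}\label{eq:dirichlet}
\sum_{S,S'}\mu(S)P(S,S')(f(S)-f(S'))^2=2\,\gap\cdot\Var_\mu f\le\gap/2.
\end{equation}

Let $\bX$ and $\bY$ be $\bl$-random subsets of $\cE$ and $\cO$. Run the monotone coupling for $t_0$ steps. With probability at least $9/10$, every vertex is updated. A vertex can be occupied only if its most recent uniform variable is at most $\bl$. So, conditionally on a sequence of updated vertices that covers $V$, all chains end between a copy of $\bY$ and a copy of $\bX$. Comparing the chains started from $\cE$ and $\cO$ gives
\begin{equation}\label{eq:ends}
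\E f(\bX)-\E f(\bY)\ge(1-\gap)^{t_0}-\tfrac1{10}\ge\tfrac45.
\end{equation}
It therefore suffices to join these two distributions by a path.

Take an ordering $u_1,\dots,u_m$ that attains $W$, and put $X_i=\{u_1,\dots,u_i\}$ and $\bA_i=\bX\cap X_i$. Give each $v\in\cO$ an independent uniform variable. Let $\bB_i$ consist of those $v$ whose variable is below $\lam q^k/(1+\lam q^k)$, where $k=d_{\bA_i}(v)$. Then $\bB_0$ has the law of $\bY$, and $\bB_i$ arises from $\bB_{i-1}$ by deleting some neighbors of $u_i$.

Start from $\bB_0$. In round $i=1,\dots,m$, visit the neighbors of $u_i$ in a fixed order, deleting those in $\bB_{i-1}\setminus\bB_i$, and then add $u_i$ if $u_i\in\bX$. In a final round, visit all vertices of $\cO$ and delete them. This defines states $\bS_0=\bB_0,\bS_1,\dots,\bS_r=\bX$, where $r=(d+2)m$. Consecutive states differ in at most one vertex.

Since $-\log\gamma(k)\le\min\{L,\alpha k\}$ and $\bl\le L$, we have
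\[
\E\sum_{v\in\cO}-\log\gamma(d_{\bA_i}(v))\le L\sum_{v\in\cO}\min\{1,\alpha d_{X_i}(v)\}\le L(i+W).
\]
The summands on the left lie in $[0,L]$, and each vertex of $\cE$ affects at most $d$ of them. By Finner's inequality and Hoeffding's lemma, the sum exceeds its mean by $L\rho m$ with probability at most $\exp(-2\rho^2m/d)\le\exp(-n^{1/6})$. Thus the event
\[
\cG=\Bigl\{\,\prod_{v\in\cO}\gamma(d_{\bA_i}(v))^{-1}\le(1+\lam)^{i+W+\rho m}\text{ for all }i\,\Bigr\}
\]
has probability at least $9/10$. We claim that for all $j$ and $S$,
\begin{equation}\label{eq:density}
\Pr(\bS_j=S,\ \cG)\le M\mu(S),\qquad\text{where }M=e^{\lam W+C\rho m}.
\end{equation}

Write $A=S\cap\cE$. Before the final round, $\bS_j\cap\cE=\bA_i$ for some $i$ depending only on $j$. Given $\bX$, the vertices of $\cO$ are independent. All but at most $d$ of them have their occupation probability under $\mu$ given $\bA_i$, and the rest have a smaller one. Each exception increases the probability of any outcome by a factor of at most $1+\lam$. By \eqref{eq:omega},
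\[
\Pr(\bS_j=S)\le\frac{\lam^{|A|}}{(1+\lam)^i}\cdot\frac{(1+\lam)^d\,\tilde\om(S)}{(1+\lam)^m\om(A)}
=\frac{\tilde\om(S)}{(1+\lam)^m}\,(1+\lam)^{d-i}\prod_{v\in\cO}\gamma(d_A(v))^{-1}.
\]
In the final round we simply have
\[
\Pr(\bS_j=S)\le\frac{\lam^{|A|}}{(1+\lam)^{m}}\prod_{v\in S\cap\cO}\lam q^{d_A(v)}=\frac{\tilde\om(S)}{(1+\lam)^m}.
\]
In both cases, \eqref{eq:density} follows from the definition of $\cG$ and the bound on $Z$ in \eqref{eq:global}.

If $S$ and $S'$ differ in one vertex, then $\min\{\mu(S),\mu(S')\}\le2n\mu(S)P(S,S')$. So \eqref{eq:density}, applied at times $j-1$ and $j$, and \eqref{eq:dirichlet} give
\[
\E\bigl[\mathbf 1_{\cG}\,(f(\bS_j)-f(\bS_{j-1}))^2\bigr]\le nM\,\gap.
\]
By \eqref{eq:ends} and the Cauchy--Schwarz inequality, $\frac45\le\frac1{10}+r\sqrt{nM\,\gap}$. Hence $1/\gap\le3r^2nM$, which proves Lemma \ref{lem:gap}.\qed

\section{Efficient sampling via the cluster expansion}\label{sec:sampling}

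\subsection{The polymer model}
Assume the hypotheses of Theorem \ref{thm:fptas}. As in \cite{GKSW,JKP}, we use one polymer model for each side $\cD\in\{\cE,\cO\}$. Everything said about subsets of $\cE$ applies to $\cO$ by symmetry. The host graph joins vertices of $\cD$ at distance two, and its connected sets are called \emph{$2$-linked}. A polymer is a $2$-linked set $A\subseteq\cD$ with $|N(A)|\le m/2$, and its weight is $\om(A)$.

Let $\Xi_\cD$ be the partition function of this model. Let $\Omega_\cD$ be the set of states $S$ for which every $2$-linked component of $S\cap\cD$ is a polymer. As $\om$ is multiplicative over components, $\Omega_\cD$ has total weight $(1+\lam)^m\Xi_\cD$.

\begin{lemma}\label{lem:KP}
For every $u\in\cD$, the polymers containing $u$ satisfy $\sum_{A\ni u}\om(A)e^{2|N(A)|/d^2}\le d^{-11}$.
\end{lemma}

\begin{lemma}\label{lem:phases}
A sample from $\mu$ lies in exactly one of $\Omega_\cE$ and $\Omega_\cO$, except with probability at most $\epsilon_0=e^{-n/(5d^3)}$.
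\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fptas}]
If $\epsilon\le10\epsilon_0$, we list all states, in time $2^{O(n)}\le(n/\epsilon)^{O(d^3)}$. Otherwise let $\hat\mu$ be the distribution proportional to $\tilde\om\cdot(\mathbf 1_{\Omega_\cE}+\mathbf 1_{\Omega_\cO})$. Its normalizing constant is $\hat Z=(1+\lam)^m(\Xi_\cE+\Xi_\cO)$. Lemma \ref{lem:phases} gives $|\hat Z/Z-1|\le\epsilon_0$ and $\|\hat\mu-\mu\|_{TV}\le2\epsilon_0$.

To sample from $\hat\mu$, choose $\cD$ in proportion to $\Xi_\cD$, and let $S\cap\cD$ be the union of a random compatible set of polymers. Then fill the other side from its conditional product distribution. Since $|A|\le|N(A)|$, Lemma \ref{lem:KP} allows us to apply Lemma \ref{lem:algorithm} with $D=d^2$. So we can compute both $\Xi_\cD$ and perform these steps with error $\epsilon/20$ each, in time $(n/\epsilon)^{O(d^2\log d)}$.
\end{proof}

The proofs of both lemmas use that every $A\subseteq\cE$ satisfies
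\begin{equation}\label{eq:costexp}
K(A)\ge c\alpha\delta\min\{|N(A)|,\ m-|F(A)|\}.
\end{equation}
Indeed, \eqref{eq:core} and Lemma \ref{lem:boundary}(c) give $\min\{|X(A)|,m-|X(A)|\}\le CK(A)/(\alpha\delta)$. The sizes of $X(A)$ and $F(A)$ differ by at most $2K(A)$, and $|N(A)\setminus F(A)|\le T(A)/p\le\lam_0K(A)/\alpha$.

\subsection{The weight of polymers -- proof of Lemma \ref{lem:KP}}
Fix $u\in\cE$ and $1\le b\le m/2$, and let $A\ni u$ be a polymer with $|N(A)|=b$. Choose a maximal set $A_0\subseteq A$ that contains $u$ and has pairwise distances at least $8$. Put $j=|A_0|$, so that $j\le b$. Every vertex of $A$ is within distance $6$ of $A_0$. Hence $A_0$ becomes connected when vertices of $\cE$ at distance at most $14$ are joined. By the standard count of connected sets, there are at most $(ed^{14})^j\le d^{15j}$ possibilities for $A_0$. Also $N(A)$ lies in the set $\Lambda$ of vertices of $\cO$ within distance $7$ of $A_0$, and $b\le|\Lambda|\le d^7b$.

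We next show that a large $j$ forces a large cost. Let $F=F(A)$, and let $y_v$ be as in \eqref{eq:rough}. Call $x\in A_0$ \emph{deep} if it has a neighbor $v\in F$ with $y_v\ge3/4$. The ball of radius $3$ around a deep vertex contains at least $1/(2\rho)$ vertices of $F$. These balls are disjoint, so at most $2\rho b$ vertices are deep. If $x$ is not deep, each neighbor of $x$ contributes at least $p$ to $T(A)$ or at least $1/4$ to the first sum in \eqref{eq:rough}. Therefore
\[
\lam K(A)\ge\frac{\alpha d}4\max\{j-2\rho b,\,0\}.
\]
By \eqref{eq:costexp}, also $\lam K(A)\ge c\lam\alpha\delta b$. Averaging the two bounds, with $C_0$ large, gives
\[
c_0\lam K(A)\ge30(j-2\rho b)\log d+c\lam\alpha\delta b.
\]
Apply Lemma \ref{lem:key} for each $A_0$. For large $C_1$, the polymers under consideration have total weight at most
\[
\sum_{j\ge1}d^{15j}d^{-30j}\exp\bigl(C\rho b\log d-c\lam\alpha\delta b\bigr)\le d^{-13}e^{-3b/d^2}.
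\]
Multiplying by $e^{2b/d^2}$ and summing over $b\ge1$ proves the lemma.\qed

\subsection{The two phases -- proof of Lemma \ref{lem:phases}}
Let $S$ have law $\mu$. Call a side $\cD$ \emph{dense} if $|F(S\cap\cD)|\ge0.9m$. If $S\notin\Omega_\cD$, then $|N(S\cap\cD)|>m/2$. So by \eqref{eq:costexp} and \eqref{eq:global}, the probability that $S\notin\Omega_\cD$ while $\cD$ is not dense is at most $e^{C\rho m-c\lam\alpha\delta m}\le e^{-\rho m}$.

If $\cO$ is dense, counting edges gives $|S\cap\cO|\ge0.45\bl m$. If $\cE$ is dense, then given $S\cap\cE$ the size $|S\cap\cO|$ is a sum of independent indicators with mean at most $0.1\bl m+\lam q^{k_*}m\le0.2\bl m$. So both sides are dense with probability at most $e^{-c\lam m}$. Altogether,
\[
\mu(S\notin\Omega_\cE\cup\Omega_\cO)\le2e^{-\rho m}+e^{-c\lam m}.
\]

Next, Lemma \ref{lem:KP} and $Z\ge(1+\lam)^m$ imply that
\[
\sum_{S\in\Omega_\cD}\mu(S)e^{|N(S\cap\cD)|/d^2}\le\prod_{\text{polymers }A\subseteq\cD}\bigl(1+\om(A)e^{|N(A)|/d^2}\bigr)\le e^{m/d^{11}}.
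\]
Thus the probability that $S\in\Omega_\cD$ and $|N(S\cap\cD)|\ge m/d$ is at most $e^{-m/(2d^3)}$. If $|N(S\cap\cE)|<m/d$, then $|S\cap\cO|$ has conditional mean at least $\bl m/2\ge2m/d$. In that case $|N(S\cap\cO)|\ge|S\cap\cO|\ge m/d$, except with probability $e^{-c\lam m}$. Hence
\[
\mu(\Omega_\cE\cap\Omega_\cO)\le2e^{-m/(2d^3)}+e^{-c\lam m}.
\]
The two bounds sum to at most $\epsilon_0$.\qed

\section{Optimality of the threshold and the exponent}\label{sec:example}

We prove Theorem \ref{thm:sharp} by weakly linking many small, strong expanders. Each block has about $1/\rho$ vertices and about $\delta/\rho$ links, and one link has an influence of order $\lam\alpha$. So the blocks interact only weakly when $\lam\alpha\delta/\rho$ is small.

\subsection{The construction}
The block is a variant of F\"uredi's graphs \cite{Fur}. Choose integers $r,j$ with $d\le2^r<2d$ and $\Delta/2<2^j\le\Delta$. Fix a set $I\subseteq\mathbb F_{2^r}$ of size $d$ and a surjective $\mathbb F_2$-linear map $\varphi:\mathbb F_{2^r}\to\mathbb F_2^{r-j}$. Each side of $G_0$ is a copy of $I\times\mathbb F_2^{r-j}$, and $(x,y)$ is adjacent to $(x',y')$ when $y+y'=\varphi(xx')$. The graph $G_0$ is $d$-regular and has codegree at most $2^j\le\Delta$. Its sides have size $h=d2^{r-j}\in[1/\rho,4/\rho]$.

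The characters $\chi$ of $\mathbb F_2^{r-j}$ split the biadjacency matrix into blocks $(\chi(\varphi(xx')))_{x,x'\in I}$. The trivial character gives the all-ones matrix. Every other block is a submatrix of a Hadamard matrix of order $2^r$. So the second singular value is at most $\sqrt{2d}$.

Bounded degree expanders \cite{HLW} provide an absolute constant $D$ and, for arbitrarily large $k$, permutations $\sigma_1,\dots,\sigma_D$ of $[k]$ such that
\[
\sum_{a=1}^D|\sigma_a(U)\setminus U|\ge\min\{|U|,k-|U|\}\qquad\text{for all }U\subseteq[k].
\]
Put $\delta_0=1/(13D)$ and $\ell=D\lceil12\delta h\rceil$. As $\delta h\ge1$, we have $\ell\le13D\delta h\le h$. Choose a matching of $\ell$ edges in $G_0$, and split it into $D$ equal classes.

The graph $G$ consists of $k$ copies of $G_0$, with one change. For each edge $uv$ in class $a$, with $u$ on the side $\cE$, and each $i\in[k]$, we replace its copy $u_iv_i$ by the \emph{link} $u_iv_{\sigma_a(i)}$. The links form a matching. Being a lift of $G_0$, the graph $G$ is $d$-regular and bipartite with codegree at most $\Delta$. We take $k$ so large that $n=2hk\ge e^{d^3}$.

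\begin{lemma}\label{lem:expands}
The graph $G$ belongs to $\cB(n,d,\Delta,\delta)$.
\end{lemma}

\begin{proof}
Let $X\subseteq\cE$ and $Y\subseteq\cO$ span no edge, and let $X_i,Y_i$ be their parts in copy $i$. Write $xh\ge yh$ for the sizes of these two parts in decreasing order, and put $e_i=(1-x)h$. In $G_0$, only edges of the chosen matching join the two parts. The expander mixing lemma therefore gives $dxy\le y+\sqrt{2d(1-x)y}$. If $x>1/3$, it follows for large $d$ that $y\le(1-x)/2$. If $x\le1/3$, this is trivial. Hence
\[
m-|X|-|Y|\ge\frac12\sum_ie_i.
\]

Let $U=\{i:|X_i|\ge|Y_i|\}$. A link $u_iv_{i'}$ with $i\in U$ and $i'\notin U$ has $u_i\notin X$ or $v_{i'}\notin Y$, so one of its ends is counted by $e_i$ or $e_{i'}$. Thus $\sum_ie_i\ge\frac\ell D\min\{|U|,k-|U|\}$. Moreover, $|X|$ is within $\sum_ie_i$ of $h|U|$, and $|Y|$ is within $\sum_ie_i$ of $h(k-|U|)$. So
\[
\min\{|X|,m-|X|\}\le\Bigl(\frac{Dh}\ell+1\Bigr)\sum_ie_i\le\frac{m-|X|-|Y|}{3\delta},
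\]
and likewise for $Y$. For $|X|\le3m/4$ and $Y=\cO\setminus N(X)$, this gives $|N(X)|-|X|\ge\delta|X|$. Subsets of $\cO$ are handled in the same way.
\end{proof}

\subsection{The mixing time -- proof of Theorem \ref{thm:sharp}}
Suppose first that $\lam\alpha\delta\le c\rho$ with $c$ small. Then $\alpha^2\le\lam\alpha\le c$ and $\lam\alpha\ell\le52Dc$, so $\alpha+8\lam\alpha\ell\le1/2$. Consider the block dynamics that resamples a uniformly chosen copy given the rest. It is defined on all subsets of $V$, also when $\beta=\infty$. Call a vertex a \emph{port} if it has a neighbor in another copy. We use path coupling for the Hamming distance in which ports have weight $1$ and other vertices have weight $1/h$. Each copy has total weight at most $2\ell+2\le4\ell$.

Let two states differ only at $v$. Updating the copy of $v$ removes the disagreement. Another update can be affected only if $v$ is a port and we update the copy containing its partner $u$. Let $\nu$ and $\nu'$ be the conditional laws of this copy with $v$ vacant and occupied, respectively. Then $\nu'(S)$ is proportional to $\nu(S)q^{\mathbf 1_{u\in S}}$, so
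\[
\nu=(1-\eta)\nu'+\eta\,\nu(\,\cdot\mid u\in S),\qquad \eta=p\,\nu(u\in S)\le\alpha.
\]
Under both $\nu'$ and $\nu(\,\cdot\mid u\in S)$, each vertex other than $u$ is occupied with probability at most $\lam$. So the two updates can be coupled to add at most $\alpha(1+8\lam\ell)\le1/2$ to the distance in expectation. The block dynamics thus contracts by a factor $1-1/(2k)$, and its spectral gap is at least $1/(2k)$ by \cite[Theorems 13.1 and 14.6]{LP}. Equivalently, $\Var_\mu f\le2\sum_i\E\Var_if$ for all $f$, where $\Var_i$ is the variance given everything outside copy $i$.

Under any boundary condition and from any start, the Glauber dynamics within one copy empties it in $2h$ steps with probability at least $\theta=(2h(1+\lam_0))^{-2h}$. So that chain has spectral gap at least $\theta/(2h)$. Applying its Poincar\'e inequality to each $\Var_if$ gives $\gap\ge\theta/(2n)$ for the Glauber dynamics on $G$. As $h\le4d^2$ and $n\ge e^{d^3}$, Lemma \ref{lem:monotone} yields $\tmix(G)\le Cn^3/\theta\le n^4$.

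Suppose now that $\lam\alpha\delta>c\rho$. Order $\cE$ copy by copy. By \eqref{eq:dual}, an initial segment made of whole copies has boundary at most $\alpha\ell k$. Lemma \ref{lem:boundary}(a) then gives $W\le\alpha\ell k+h\le C\alpha\delta n+\rho n$. By Theorem \ref{thm:width}, $\log\tmix(G)\le C\lam\alpha\delta n$.\qed

\section{Discussion and Open Problems}\label{sec:discussion}

The error term in the lower bound of Theorem \ref{thm:width} has the right order. Indeed, at $\lam\alpha\delta=c\Delta/d^2$ the graphs of Section \ref{sec:example} have $\lam W_\alpha(G)=\Omega(\Delta n/d^2)$, yet they mix in polynomial time.

Our results do not cover the window between $\alpha$ of order $1/d$ and $C_0\log d/d$. When $\alpha d$ is bounded, the minority side makes a significant contribution to $Z$, and comparison with $(1+\lam)^{n/2}$ is too crude.

\begin{question}
Does Theorem \ref{thm:width} hold whenever $\alpha\ge C_0/d$?
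\end{question}

The hypotheses of Theorems \ref{thm:slow} and \ref{thm:fptas} differ by a factor $\log d$, which is spent on locating a polymer in Lemma \ref{lem:KP}.

\begin{question}
Under \eqref{eq:cond}, is there an FPTAS for $Z$ on $\cB(n,d,\Delta,\delta)$ as soon as $\lam\alpha\delta\ge C_1\Delta/d^2$?
\end{question}

\appendix

\section{The width of the hypercube -- proof of Corollary \ref{cor:cube}}\label{sec:cube}

Here $n=2^d$ and $\Delta=2$. We show that $W=\Theta(n\min\{\alpha,d^{-1/2}\})$. Then $\lam W=\Omega(n\log^2d/d^2)$ dominates the error terms in Theorem \ref{thm:width}, and the corollary follows.

For the upper bound, first order $\cE$ lexicographically. An initial segment $X$ is the even half of a lexicographic initial segment of $Q^d$ of size $2|X|$. The latter has at most $\sum_{i<d}2^i<n$ boundary edges, so $\partial_\alpha(X)\le\alpha n$ by \eqref{eq:dual}. Next order $\cE$ by Hamming weight. For an initial segment $X$, flipping the first coordinate maps all but two layers of $N(X)$ injectively into $X$. Hence $\partial_\alpha(X)\le|N(X)|-|X|\le Cn/\sqrt d$.

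For the lower bound we use the robust Talagrand inequality of Khot, Minzer and Safra \cite{KMS}; see also \cite[Section 3.4]{EKLM}. It implies the following. Let $U\subseteq V(Q^d)$ satisfy $n/4\le|U|\le3n/4$, and assign each boundary edge of $U$ to one of its ends. If $x$ receives $a(x)$ edges, then $\sum_x\sqrt{a(x)}\ge cn$.

Let $X\subseteq\cE$ have size $n/4$, let $Y$ be a minimizer in \eqref{eq:dual}, and put $U=X\cup Y$. The boundary of $U$ consists of $e_1=e(X,\cO\setminus Y)$ edges of \emph{type 1} and $e_2=e(\cE\setminus X,Y)$ edges of \emph{type 2}. Regularity gives $|Y|-|X|=(e_2-e_1)/d$, so
\[
\partial_\alpha(X)\ge\frac{e_2}d+\frac{\alpha e_1}2.
\]
Call a vertex \emph{heavy} if it meets at least $(d-1)/3$ edges of type 2. There are at most $6e_2/(d-1)$ heavy vertices. In each of the $d-1$ four-cycles through an edge of type 2, either an adjacent edge has type 2 or the opposite edge has type 1. So an edge of type 2 with no heavy end is opposite to at least $(d-1)/3$ edges of type 1. It follows that there are at most $3e_1$ such edges.

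Assign each boundary edge to a heavy end if it has one, and arbitrarily otherwise. Then
\[
cn\le\sqrt d\cdot\frac{6e_2}{d-1}+4e_1\le C\Bigl(\sqrt d+\frac1\alpha\Bigr)\partial_\alpha(X).
\]
Every ordering of $\cE$ has an initial segment of size $n/4$, so $W\ge cn\min\{\alpha,d^{-1/2}\}$.\qed

\end{document}
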